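# Solve, Then Telescope: A Short Proof of Boltzmann Convergence for Drift–Spread Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2026) prove that exactly fitted Drift–Spread policies converge to the Boltzmann distribution of a fixed critic when the step size tends to zero and then time tends to infinity. Their proof establishes convergence of paths to a Langevin diffusion and quotes an ergodic theorem for that diffusion. We give a self-contained proof in which both limits come from one function, a weak solution of the backward equation. The spectral theorem supplies this function and its long-time limit. Young's inequality shows that it is locally Lipschitz, and a telescoping Taylor expansion compares it with the policies. The proof uses no stochastic calculus, central limit theorem, recurrence theory or parabolic regularity theory. It covers every initial policy, and it needs only a continuously differentiable critic and noise with two moments.

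## 1 Introduction

| Route | Small-step limit | Long-time limit |
|---|---|---|
| Luo et al. (2026) | SDE existence, Itô's formula, Donsker's theorem, Skorokhod representation, Grönwall's inequality | Quoted from Roberts and Tweedie (1996) |
| Martingale problem | Tightness of paths, uniqueness for the martingale problem | Invariance, regularity and irreducibility of the diffusion, then an ergodic theorem |
| Classical PDE | Parabolic existence theory, Schauder estimates, Taylor's formula | $L^2$ convergence, interior parabolic estimates |
| **This paper** | Taylor's formula and the Lipschitz bound proved below | Spectral theorem and the same bound |

**Table 1: What each route to Boltzmann convergence relies on.** All four also use a quadratic Lyapunov bound.

DriftSpread (Luo et al., 2026) trains a one-step generative policy by alternating two fits. The first moves actions along the gradient of a critic $Q$, and the second reproduces the effect of adding noise. The main theorem of that paper, Theorem 4.1, says that exact fitting recovers the density proportional to $e^{Q/\lambda}$ in an iterated limit.

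The difficulty lies in the weak hypotheses. The gradient of $Q$ may grow faster than linearly, the noise may be discrete, and the initial policy may be a point mass. No convexity or spectral gap is assumed. The original proof treats the two limits with separate theories. For the long-time limit it checks the hypotheses of a theorem whose conclusion is that limit.

We follow the expectation of one test function $\varphi$. We solve the backward equation with initial value $\varphi$ in a Hilbert space and show that the solution is locally Lipschitz, uniformly in time. This estimate serves both limits. It allows a Taylor comparison with the discrete updates, and it turns mean-square convergence at large times into convergence at every point.

This paper makes two contributions. (1) We prove the full theorem, including its ergodic half, from the textbook facts in Section 3.2 and without constructing a continuous-time process. (2) The same proof weakens the hypothesis $Q\in C^2$ to $Q\in C^1$ and removes the third-moment condition on the noise.

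## 2 Related Work

**Diffusion limits of Markov chains.** Telescoping a smooth function along a sum of small increments goes back to Lindeberg (1922). Talay and Tubaro (1990) analyze Euler schemes by telescoping a classical solution of the backward equation. Mikulevičius and Platen (1991) do so for Hölder coefficients, using parabolic regularity theory. Stroock and Varadhan (1979, Chapter 11) obtain diffusion limits from the martingale problem.

Our small-step argument is the Talay–Tubaro argument applied to a solution that is only known to be locally Lipschitz. The smoothing error is an easy case of the commutator of Friedrichs (1944). The stopping argument is a discrete form of the non-explosion test of Khasminskii (2012).

**Long-time behavior of Langevin dynamics.** Roberts and Tweedie (1996, Theorem 2.1) derive convergence in total variation from the stability theory of Markov processes. Gerlach et al. (2020) give general convergence theorems for transition semigroups, and Forré (2026) gives a direct criterion for Markov chains. To use such results here, one must first construct the diffusion kernel and verify its invariance and regularity or positivity properties.

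The $L^2$ semigroup, its maximum principle and its $L^2$ convergence are standard (Bakry et al., 2014). The closest precedent for our treatment of individual starting points is Albeverio et al. (2003), who use elliptic regularity to define a Dirichlet-form semigroup pointwise. See also Baur et al. (2011) and Lee and Trutnau (2019), who allow much rougher coefficients. We need only a special case of that regularity, and we prove it by the classical bootstrap with the Newtonian potential.

These devices are all known. Our contribution is to combine them so that one elementary estimate gives both limits.

## 3 Preliminaries

### 3.1 Drift–Spread updates and the Boltzmann target

Fix a state and drop it from the notation. Given a critic $Q:\mathbb R^d\to\mathbb R$ and a temperature $\lambda>0$, put
$$
b=\nabla Q,\qquad Z_Q=\int e^{Q(a)/\lambda}\,da,\qquad \pi_Q^*(da)=Z_Q^{-1}e^{Q(a)/\lambda}\,da .
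$$

An actor $f$ maps reference noise $z$ to an action, and its policy is the law of $f(z)$. A cycle with step size $\eta>0$ changes the actor twice, $f_k\to f_{k+1/2}\to f_{k+1}$. The population losses after the two changes are
$$
\mathcal L_{\rm Drift}=\tfrac12\,\mathbb E\big|f_{k+1/2}(z)-f_k(z)-\eta\, b(f_k(z))\big|^2,
$$
$$
\mathcal L_{\rm Spread}=\operatorname{MMD}_h^2\Big(\operatorname{Law}\big(f_{k+1}(z)\big),\ \operatorname{Law}\big(f_{k+1/2}(z)+\sqrt{2\lambda\eta}\,\xi\big)\Big),
$$
where $\xi$ is independent of $z$. The kernel $h$ is *characteristic* if the maximum mean discrepancy $\operatorname{MMD}_h$ vanishes only between equal laws. We write $\pi_k^{(\eta)}$ for the policy after $k$ cycles. The initial policy $\pi_0$ does not depend on $\eta$.

### 3.2 Standard tools

Besides basic calculus for weak derivatives and the fundamental solution of the Laplacian, we use three facts.

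**Closed forms and the spectral theorem** (Kato, 1976, Chapters VI and IX). Let $\mathcal E$ be a closed, nonnegative, symmetric form with dense domain $H$ in a Hilbert space. There is a self-adjoint operator $S\ge0$ such that $f\in D(S)$ and $Sf=g$ exactly when $f\in H$ and $\mathcal E(f,\cdot)=\langle g,\cdot\rangle$ on $H$. For every $f$, the curve $e^{-tS}f$ is continuous on $[0,\infty)$ and tends to the orthogonal projection of $f$ onto $\ker S$ as $t\to\infty$. For $t>0$ it lies in $D(S)$ and has the continuous derivative $-Se^{-tS}f$. If $f\in D(S)$, then $Se^{-tS}f=e^{-tS}Sf$.

**Young's inequality** (Lieb and Loss, 2001, Section 4.2). If $p,q,\tilde p\in[1,\infty]$ and $1+1/\tilde p=1/p+1/q$, then $\|f*g\|_{\tilde p}\le\|f\|_q\|g\|_p$.

**Weak convergence** (Billingsley, 1999, Chapter 1). A tight sequence of probability measures on $\mathbb R^d$ has a weakly convergent subsequence. Probability measures $\nu_j$ converge weakly to a probability measure $\nu$ if $\nu_j(\varphi)\to\nu(\varphi)$ for every $\varphi\in C_c^\infty$. Here $\nu(\varphi)=\int\varphi\,d\nu$.

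## 4 Method

Section 4.1 explains how one function controls both limits. Section 4.2 states the theorem.

### 4.1 Reducing both limits to one function

Let $L=\lambda\Delta+b\cdot\nabla$ and $\varphi\in C_c^\infty$. Since $L$ is symmetric in $L^2(\pi_Q^*)$, the spectral theorem solves
$$
\partial_tu=Lu,\qquad u_0=\varphi .
$$
For the policies started from a single action $x$, we show that
$$
\pi^{(\eta)}_{\lfloor\tau/\eta\rfloor}(\varphi)\ \xrightarrow{\ \eta\downarrow0\ }\ u_\tau(x)\ \xrightarrow{\ \tau\to\infty\ }\ \pi_Q^*(\varphi).
$$

**Why is a Lipschitz bound enough?** The first arrow needs a smooth function that nearly solves the equation, and we obtain one by mollifying $u$. Mollification commutes with $\partial_t$ and $\Delta$, so the only error comes from $b\cdot\nabla u$. It is at most the size of $\nabla u$ times the oscillation of $b$ on a small ball. The second arrow holds in $L^2(\pi_Q^*)$ by the spectral theorem, and equicontinuity makes it hold at every $x$.

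### 4.2 Theoretical analysis

**Theorem 4.1 (Boltzmann convergence).** *Assume that $0<Z_Q<\infty$ and that:*

*(i) both losses vanish in every cycle, and $h$ is characteristic;*

*(ii) $Q\in C^1(\mathbb R^d)$, and $a\cdot b(a)\le C(1+|a|^2)$ for all $a$ and some $C\ge0$;*

*(iii) the law of $\xi$ does not depend on $\eta$, with $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=I_d$, and each cycle uses a fresh independent draw.*

*Then, for every initial policy $\pi_0$ and every $\tau\ge0$, the policies $\pi^{(\eta)}_{\lfloor\tau/\eta\rfloor}$ converge weakly to a probability measure $p_\tau$ as $\eta\downarrow0$, and*
$$
\lim_{\tau\to\infty}\ \lim_{\eta\downarrow0}\ \pi^{(\eta)}_{\lfloor\tau/\eta\rfloor}=\pi_Q^*\qquad\text{weakly.}
$$

This contains Theorem 4.1 of Luo et al. (2026), which also assumes $Q\in C^2$ and $\mathbb E|\xi|^3<\infty$. Appendix A gives the complete proof. Luo et al. additionally identify $p_\tau$ with the law of the Langevin diffusion. Our proof does not need this fact, and Appendix B recovers it from the same estimates.

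## 5 Conclusion and Limitations

Both limits in the Boltzmann convergence theorem follow from a time-uniform local Lipschitz bound for the backward equation. The bound uses only Young's inequality. It replaces both the convergence of paths and the quoted ergodic theorem in the original proof.

Like the original result, ours assumes a fixed critic and exact fitting, takes the limits in the stated order, and gives no rate. We prove the weak convergence that the theorem asserts. We do not reprove the stronger total-variation statement of Roberts and Tweedie for the diffusion.

## Appendix A. Boltzmann Convergence

We first write the policies as the laws of a Markov chain. We then solve the backward equation and telescope its solution along that chain.

### A.1 Setting and Exact Fitting

Assume the hypotheses of Theorem 4.1. Write $\mu=\pi_Q^*$ and let $m$ be its density. Thus $m$ is positive and $C^1$, and $\lambda\nabla m=mb$. Let $B_R$ be the open ball of radius $R$ about the origin.

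If $\mathcal L_{\rm Drift}=0$, then $f_{k+1/2}=f_k+\eta\, b(f_k)$ almost surely. If $\mathcal L_{\rm Spread}=0$, the two laws in that loss are equal. By induction, as Luo et al. (2026) observe, $\pi_k^{(\eta)}$ is the law of $A_k$ in the recursion
$$
A_{k+1}=A_k+\eta\, b(A_k)+\sqrt{2\lambda\eta}\,\xi_k,\qquad A_0\sim\pi_0, \tag{1}
$$
where the $\xi_k$ are independent copies of $\xi$, independent of $A_0$. We write $\mathbb P_x$ and $\mathbb E_x$ when $A_0=x$.

Fix $\varphi\in C_c^\infty(\mathbb R^d)$ and put $M=\max(\|\varphi\|_\infty,\|L\varphi\|_\infty)$.

### A.2 Solving the Backward Equation

**Proposition A.1 (A Lipschitz solution).** *There is a locally Lipschitz function $u_t(x)$ on $[0,\infty)\times\mathbb R^d$ with $u_0=\varphi$ such that:*

*(a) $\partial_tu=Lu$ in distributions for $t>0$, with $|u|\le M$ and $|\partial_tu|\le M$;*

*(b) $G_R:=\sup_{t\ge0}\|\nabla u_t\|_{L^\infty(B_R)}<\infty$ for every $R$;*

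*(c) $u_t(x)\to\mu(\varphi)$ as $t\to\infty$, for every $x$.*

**Proof.** *Construction.* Consider the form
$$
\mathcal E(f,g)=\lambda\int\nabla f\cdot\nabla g\,d\mu
\quad\text{on}\quad
H=\{f\in L^2(\mu):\nabla f\in L^2(\mu)\},
$$
where gradients are weak gradients. It is densely defined. It is closed because convergence in $L^2(\mu)$ implies convergence in $L^2_{\rm loc}$. Let $S$ be its operator. Then $\ker S$ consists of the functions with zero gradient, that is, the constants.

For $f\in D(S)$ and $g\in C_c^\infty$,
$$
\int g\,Sf\,dx=\mathcal E(f,g/m)=\int(\lambda\nabla f\cdot\nabla g-g\,b\cdot\nabla f)\,dx ,
$$
so $Sf=-Lf$ in distributions. Also $\varphi\in D(S)$, by integration by parts and the identity $\lambda\operatorname{div}(m\nabla\varphi)=mL\varphi$. Hence $u_t=e^{-tS}\varphi$ satisfies
$$
\partial_tu_t=Lu_t=e^{-tS}L\varphi,\qquad u_t\to\mu(\varphi)\ \text{ in }L^2(\mu). \tag{2}
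$$

*Maximum principle.* Let $f\in L^2(\mu)$ with $f\le M$, and put $f_t=e^{-tS}f$. For $t>0$,
$$
\frac{d}{dt}\int(f_t-M)_+^2\,d\mu=-2\,\mathcal E\big(f_t,(f_t-M)_+\big)=-2\lambda\int_{\{f_t>M\}}|\nabla f_t|^2\,d\mu\le0 .
$$
The integral on the left vanishes at $t=0$, so $f_t\le M$. Taking $f=\pm\varphi$ and $f=\pm L\varphi$ gives $|u_t|\le M$ and $|Lu_t|\le M$ almost everywhere. This proves (a). It also gives
$$
\lambda\int|\nabla u_t|^2\,d\mu=-\int u_t\,Lu_t\,d\mu\le M^2 . \tag{3}
$$

*Gradient bound.* Let $K$ be the fundamental solution of $\Delta$ multiplied by a smooth cutoff that is supported in $B_1$ and equals $1$ near the origin. Then $\Delta K=\delta_0-\psi$ with $\psi\in C_c^\infty$. Convolving with $u_t$ and differentiating gives
$$
\nabla u_t=\nabla\psi*u_t+\nabla K*\Delta u_t,\qquad\text{where}\quad \lambda\Delta u_t=Lu_t-b\cdot\nabla u_t . \tag{4}
$$
Since $|\nabla K(x)|=O(|x|^{1-d})$ and $K$ has compact support, $\nabla K\in L^q$ for $1/q=1-\frac1{2d}$.

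Suppose that $\nabla u_t$ is bounded in $L^p$ on every ball, uniformly in $t$, for some $p\in[2,2d]$. Then so is $\Delta u_t$, because $|Lu_t|\le M$ and $b$ is locally bounded. The first convolution in (4) is bounded by $M\|\nabla\psi\|_1$. By Young's inequality, the second satisfies
$$
\|\nabla K*\Delta u_t\|_{L^{\tilde p}(B_R)}\le\|\nabla K\|_q\,\|\Delta u_t\|_{L^p(B_{R+1})},\qquad \frac1{\tilde p}=\frac1p-\frac1{2d}.
$$
So the supposition also holds for $\tilde p$. It holds for $p=2$ by (3), and $d$ repetitions reach $p=\infty$. This proves (b).

Choose the continuous version of each $u_t$. By (a), $|u_t-u_s|\le M|t-s|$ everywhere, so $u$ is jointly locally Lipschitz.

*Pointwise limit.* For $0<r\le1$, averaging over the ball $x+B_r$ with respect to $\mu$ gives
$$
|u_t(x)-\mu(\varphi)|\le r\,G_{|x|+1}+\mu(x+B_r)^{-1/2}\,\|u_t-\mu(\varphi)\|_{L^2(\mu)} .
$$
Let $t\to\infty$ using (2), and then let $r\downarrow0$. This proves (c). ∎

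### A.3 Telescoping along the Action Update

**Proposition A.2 (Comparison with the chain).** *Fix $x\in\mathbb R^d$ and $\tau\ge0$. Put*
$$
n=\lfloor\tau/\eta\rfloor,\qquad c=2C+2\lambda d+1,\qquad \beta_R(x)=e^{c\tau}(1+|x|^2)/R^2 .
$$
*(a) If $\eta\sup_{B_R}|b|^2\le1$, then $\mathbb P_x(|A_n|\ge R)\le\beta_R(x)$.*

*(b) $\mathbb E_x\varphi(A_n)\to u_\tau(x)$ as $\eta\downarrow0$.*

**Proof.** *Stopping.* Fix $R$ and take $\eta$ as in (a). Let $Y_k$ be the chain (1), frozen at its first position outside $B_R$. From $y\in B_R$ its increment is $D=\eta\, b(y)+\sqrt{2\lambda\eta}\,\xi$, and
$$
\mathbb E\big[1+|y+D|^2\big]=1+|y|^2+2\eta\,y\cdot b(y)+\eta^2|b(y)|^2+2\lambda d\eta\le(1+c\eta)(1+|y|^2).
$$
From $y\notin B_R$ it does not move. Induction and Markov's inequality therefore give
$$
\mathbb P_x(Y_k\notin B_R)\le\beta_R(x)\qquad(k\le n). \tag{5}
$$
Since $A_n=Y_n$ whenever $Y_n\in B_R$, this proves (a).

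*Smoothing.* For $0<r\le1$, take a smooth probability density $\rho$ with compact support in $(0,r)\times B_r$. Define
$$
v(t,y)=\iint u_{t+s}(y+z)\,\rho(s,z)\,ds\,dz\qquad(t\ge0).
$$
All derivatives of $v$ are bounded, and $|v|,|\partial_tv|\le M$. As $r\downarrow0$, we have $v\to u$ pointwise. Also $v(0,\cdot)\to\varphi$ uniformly, because $|u_s-\varphi|\le Ms$ and $\varphi$ is Lipschitz. Proposition A.1(a) gives
$$
(\partial_t-L)v(t,y)=\iint\big(b(y+z)-b(y)\big)\cdot\nabla u_{t+s}(y+z)\,\rho(s,z)\,ds\,dz .
$$
Hence, on $[0,\infty)\times B_R$,
$$
|(\partial_t-L)v|\le\varepsilon(r):=G_{R+1}\sup_{|y|\le R,\ |z|\le r}|b(y+z)-b(y)|, \tag{6}
$$
and $\varepsilon(r)\to0$ as $r\downarrow0$ because $b$ is continuous.

*Telescoping.* Keep $R$ and $r$ fixed. Uniformly in $t\ge\eta$ and $y\in B_R$,
$$
\mathbb E\,v(t-\eta,y+D)-v(t,y)=\eta\,(L-\partial_t)v(t,y)+o(\eta). \tag{7}
$$
To see this, expand $v$ to second order in the increment $w=(-\eta,D)$. By hypothesis (iii), the linear and quadratic terms have total expectation $\eta(L-\partial_t)v+O(\eta^2)$. The remainder is $O(\min(|w|^2,|w|^3))$, and $|w|=O(\sqrt\eta\,(1+|\xi|))$. Its expectation is thus at most a constant times
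$$
\eta\,\mathbb E\Big[(1+|\xi|)^2\min\big(1,\sqrt\eta\,(1+|\xi|)\big)\Big],
$$
which is $o(\eta)$ by dominated convergence.

Now sum the $n$ expected increments of $v((n-k)\eta,Y_k)$. When $Y_k\in B_R$, use (6) and (7). When $Y_k\notin B_R$, only the time variable changes, so the increment has size at most $M\eta$. With (5), this gives
$$
\big|\mathbb E_x v(0,Y_n)-v(n\eta,x)\big|\le\tau\varepsilon(r)+\tau M\beta_R(x)+o(1).
$$
Replacing $Y_n$ by $A_n$ costs at most $2M\beta_R(x)$. Letting $\eta\downarrow0$ and then $r\downarrow0$, we obtain
$$
\limsup_{\eta\downarrow0}\big|\mathbb E_x\varphi(A_n)-u_\tau(x)\big|\le(\tau+2)M\beta_R(x).
$$
Letting $R\to\infty$ proves (b). ∎

### A.4 Convergence to the Boltzmann Target

**Proof of Theorem 4.1.** *Small-step limit.* Fix $\tau$. By Proposition A.2(a),
$$
\limsup_{\eta\downarrow0}\ \pi^{(\eta)}_{\lfloor\tau/\eta\rfloor}(\mathbb R^d\setminus B_R)\le\int\min(1,\beta_R)\,d\pi_0,
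$$
and the right side tends to zero as $R\to\infty$. So the policies are tight along every sequence $\eta\downarrow0$. By Proposition A.2(b) and bounded convergence, every subsequential limit $p_\tau$ satisfies
$$
p_\tau(\varphi)=\int u_\tau\,d\pi_0 . \tag{8}
$$
As $\varphi$ ranges over $C_c^\infty$, these values determine $p_\tau$. Hence the weak limit exists.

*Long-time limit.* By (8), Proposition A.1(c) and bounded convergence, $p_\tau(\varphi)\to\mu(\varphi)$ for every $\varphi\in C_c^\infty$. Since $\mu$ is a probability measure, $p_\tau\to\mu$ weakly. ∎

## Appendix B. Identifying the Small-Step Limit

This appendix is not used in the proof of Theorem 4.1. Its statement concerns a stochastic differential equation, so here we use Itô's formula.

**Proposition B.1 (The limit is the Langevin law).** *Under the hypotheses of Theorem 4.1, let $X$ solve*
$$
dX_t=b(X_t)\,dt+\sqrt{2\lambda}\,dW_t
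$$
*up to its explosion time, with $X_0\sim\pi_0$ independent of the Brownian motion $W$. Then $X$ does not explode, and $X_\tau$ has law $p_\tau$.*

When $Q\in C^2$, the drift is locally Lipschitz and Picard iteration provides such a solution.

**Proof.** Condition on $X_0=x$ and take $R>|x|$. Let $\sigma$ be the smaller of $\tau$ and the exit time from $B_R$. Since $L(1+|y|^2)\le c(1+|y|^2)$, Itô's formula for $e^{-ct}(1+|X_t|^2)$ gives $\mathbb P_x(|X_\sigma|=R)\le\beta_R(x)$. Letting $R\to\infty$ excludes explosion.

Itô's formula for $v(\tau-t,X_t)$ and (6) give
$$
|\mathbb E_xv(\tau-\sigma,X_\sigma)-v(\tau,x)|\le\tau\varepsilon(r).
$$
We have $\sigma=\tau$ unless $|X_\sigma|=R$. Letting $r\downarrow0$ therefore gives $|\mathbb E_x\varphi(X_\tau)-u_\tau(x)|\le2M\beta_R(x)$. Let $R\to\infty$, integrate over $x\sim\pi_0$, and compare with (8). ∎
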